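# OPTIMAL BASES OF UNIMODULAR TRANSPORTATION PROBLEMS WITH SIDE VARIABLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider the following extension of the transportation problem. There are $m$ sources, $n$ sinks and $q$ depots, where $m+q\ge1$ and $n+q\ge1$. A matrix $A$ has one row for each of these nodes, and possibly further rows. With $\varepsilon_i$ denoting the unit vectors, its columns are:

a) the *routes* $\varepsilon_i-\varepsilon_j$, for all distinct nodes $i,j$ such that $i$ is not a sink and $j$ is not a source;

b) any number of *side columns*, which vanish in the rows of the sources and sinks.

We seek a vector $x$ satisfying
$$x\ge0,\qquad Ax=b \tag{1}$$
and minimizing $cx$. Let $d$ be the rank of $A$. A *basis* is a set of $d$ independent columns. We assume that $A$ is *unimodular*, i.e. that all bases generate the same lattice. Every totally unimodular matrix has this property.

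With no depots and no side columns, (1) is the $m\times n$ transportation problem. With $m=n=0$ and $q=1$, it is an arbitrary unimodular linear program.

A basis is *optimal* if all its reduced costs are nonnegative. The vector $c$ is *nondegenerate* (property A of [7]) if every optimal basis has positive reduced costs outside the basis. The vector $b$ is *generic* if (1) is solvable and no basic solution has a zero basic component.

Grabowski and Szwarc ([7], corollary 7) proved that a transportation problem with nondegenerate costs has $\binom{m+n-2}{m-1}$ optimal bases. We extend this count to a sharp bound for problem (1), and refine it. Let $N_i$ be the number of optimal bases whose basic solution has exactly $i$ negative components. For nondegenerate $c$ and generic $b$ we prove (theorem 10) that
$$N_i\le\binom{d-m}{i}\binom{d-n}{i}\qquad\text{for all } i. \tag{2}$$
Hence there are at most $\binom{2d-m-n}{d-m}$ optimal bases. For all admissible $m,n,d$, one problem attains all the bounds (2) at once.

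It follows (corollary 5) that a pointed $d$-dimensional polyhedron with a totally unimodular constraint matrix has at most
$$\binom dj\binom{2d-j}{d} \tag{3}$$
faces of dimension $j$. This is sharp for all $d$ and $j$.

The case without side columns is known. Faces of dual transportation polyhedra were counted in [3], dual transshipment polyhedra were studied in [1], and the numbers for a complete network of depots can be found in [2]. For general unimodular matrices, the case $j=d-1$ of (3) is Heller's theorem [8]. Vertices were bounded by means of volume in [6] and [4]; the latter paper gives $d^{d/2}e^{O(d)}$ in the unimodular case. Our proof uses Seymour's decomposition theorem [13], which has been applied before to bound the number of columns (see [10] and the references there).

In section 3 the problem is reduced to the study of a polynomial. Section 4 describes its behaviour when two systems of columns are glued together. Sections 5 and 6 treat cographic systems. The bound (2) is proved in section 7, and section 8 draws the consequences for faces.

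**2. Notation and definitions.** A *system* is a finite set $A$ of nonzero vectors, spanning a real space $W$ of dimension $d$, all of whose bases generate the same lattice $\Lambda$. Equivalently, every vector of $A$ has coordinates $0,\pm1$ in every basis from $A$. The system is *symmetric* if $A=-A$. The set $A\cup-A$ is a system, and every subset of $A$ is a system in its own span. If $L$ is spanned by vectors of $A$, the nonzero images of $A$ in $W/L$ form a system $A/L$. We write $A/a$ for $A/\mathbb Ra$.

For $x\in\operatorname{cone}A$ put
$$\|x\|=\min\Big\{\sum\lambda_a:\ \sum\lambda_aa=x,\ \lambda\ge0\Big\}.$$
For $x\in\Lambda$ the minimum is attained with integers $\lambda_a$. Define
$$g_A(t)=\sum_{x\in\Lambda\cap\operatorname{cone}A}t^{\|x\|},\qquad h_A(t)=(1-t)^dg_A(t). \tag{4}$$
Thus $h_A$ is the Ehrhart $h^*$-polynomial of $P=\operatorname{conv}(A\cup\{0\})$. For symmetric $A$ these polytopes are studied in [5].

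The sign $\preceq$ means inequality of all coefficients. By Stanley's theorem [14], an inclusion of lattice polytopes gives this inequality between their $h^*$-polynomials. Hence
$$A\subset A'\quad\text{implies}\quad h_A\preceq h_{A'}. \tag{5}$$

For a basis $B$ let $y_B$ be the linear functional equal to 1 on $B$. We call $B$ *tight* if $y_B\le1$ on $A$, i.e. if $B$ is optimal for unit costs. Then $\|x\|\ge y_B(x)$, with equality on $\operatorname{cone}B$.

A *triangulation* $\Delta$ is a set of bases whose cones cover $\operatorname{cone}A$ and meet in common faces. Subsets of its bases are its *faces*. It is *regular* if, for some cost vector, each of its bases has positive reduced costs outside the basis.

We use two facts of linear programming. The optimal bases of a nondegenerate cost vector, if there are any, form a regular triangulation. A sufficiently small general perturbation of $c$ is nondegenerate, and its optimal bases are optimal for $c$. In particular, triangulations by tight bases exist.

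Let $b$ be generic, and let $\nu(B)$ be the number of negative coordinates of $b$ in the basis $B$. Let $C_B$ consist of those points of $\operatorname{cone}B$ whose coordinates are positive wherever those of $b$ are negative. Equivalently, $x\in C_B$ if $x+\epsilon b$ is interior to $\operatorname{cone}B$ for small $\epsilon>0$. So the sets $C_B$, $B\in\Delta$, partition $\operatorname{cone}A$. Counting the faces whose relative interiors lie in each $C_B$ gives
$$h(\Delta):=\sum_{\text{faces }F}t^{|F|}(1-t)^{d-|F|}=\sum_{B\in\Delta}t^{\nu(B)}. \tag{6}$$

Finally, $S_d^{m,n}$ denotes the system of all routes with $q=d+1-m-n$ depots, and
$$E_d^{m,n}(t)=\sum_i\binom{d-m}{i}\binom{d-n}{i}t^i .$$
We omit the superscripts when $m=n=0$.

**3. Polynomial $h_A$ and its properties.** The first two theorems are known. We include proofs; the first uses half-open decompositions as in [9].

THEOREM 1. *If $\Delta$ is a triangulation by tight bases, then $h(\Delta)=h_A$. If $\Delta$ is any regular triangulation, then $h(\Delta)\preceq h_A$.*

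Proof. For a tight basis,
$$(1-t)^d\sum_{x\in C_B\cap\Lambda}t^{\|x\|}=t^{\nu(B)}, \tag{7}$$
which gives the first assertion.

Let $\Delta$ be regular for the costs $c$. Lift each $a$ to height $c_a$ and the origin to height 0, and perturb the heights slightly. The lower faces give a triangulation of $P$ into lattice simplices, which includes $\operatorname{conv}(B\cup\{0\})$ for every $B\in\Delta$.

Take a general interior point $p$ of $P$, close to a small positive multiple of $b$. Remove from each simplex the facets whose hyperplanes separate it from $p$. The resulting pieces partition $P$. Each contributes to $h_A$ a polynomial with nonnegative coefficients, which counts the lattice points of a half-open parallelepiped. The piece belonging to $B$ contributes $t^{\nu(B)}$. Q.e.d.

COROLLARY 1. *Let $\Delta$ be a triangulation by tight bases and let $u\in\operatorname{cone}A$. The partition satisfying* (7) *can be chosen so that $x\in C_B$ implies $x+\epsilon u\in\operatorname{cone}B$ for small $\epsilon\ge0$.*

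Indeed, it suffices to take a generic $b$ close enough to $u$.

THEOREM 2. *For $A=S_d^{m,n}$ we have $h_A=E_d^{m,n}$.*

Proof. The lattice points of the cone are the integer vectors of sum zero which are nonnegative at sources and nonpositive at sinks. For them $\|x\|$ is the sum of the positive coordinates.

Consider the pairs of nonnegative integer vectors with equal sums, the first indexed by sources and depots, the second by sinks and depots. Each pair is uniquely of the form $(x^++w,\ x^-+w)$, with $x$ as above and $w\ge0$ an integer vector on the depots. Hence
$$\frac{g_A}{(1-t)^q}=\sum_k\binom{k+d-n}{k}\binom{k+d-m}{k}t^k=\frac{E_d^{m,n}}{(1-t)^{d+q}},$$
the last step being Euler's hypergeometric identity. Q.e.d.

THEOREM 3. *Let a symmetric system $A$ contain $a$, $a'$ and $f=a+a'$. Put $A'=A\setminus\{\pm f\}$, and let $L$ be the plane spanned by $a,a'$. Then*
$$h_A\preceq h_{A'}+2t\,h_{A/L}.$$

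Proof. Give $\pm a,\pm a'$ the cost $1-\epsilon$, with $\epsilon>0$ small, and give the other vectors of $A'$ the cost 1. A further small perturbation $c$ of these costs yields a regular triangulation $\Delta'$ by tight bases of $A'$.

Suppose $B\in\Delta'$ and $y_B(f)>1$. By integrality $y_B(a)=y_B(a')=1$, so $-a,-a'\notin B$. Let $z,z'$ be the coordinate functionals of $a,a'$ in $B$, taken to be zero for a vector outside $B$. For the unperturbed costs, the dual solution of $B$ is $y_B-\epsilon(z+z')$. Optimality gives $z(a)+z'(a)\ge1$. If $a\notin B$, then $z'(a)=1$ and $z'(f)=2$, which is impossible. Thus $a\in B$, and likewise $a'\in B$.

We claim that $B-a+f$ is a tight basis of $A$. Its functional is $y_B-z$. This is at most 1 at $a,a',f$ and at every $e\in A$ with $y_B(e)\le0$. For any other $e$ we have $y_B(e)=1$, and optimality gives $z(e)+z'(e)\ge0$. If $z(e)=-1$, then $z'(e)=1$, and $e$ has coordinate 2 at $a'$ in the basis $B-a+f$. Hence $z(e)\ge0$, which proves the claim. The same argument applies to $B-a'+f$, and with all signs reversed.

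Now split along $f$ every cone of $\Delta'$ containing $a,a'$, and split along $-f$ every cone containing $-a,-a'$. We obtain a triangulation $\Delta$ by tight bases of $A$. A face $F\cup\{a,a'\}$ is replaced by $F\cup\{f\}$, $F\cup\{f,a\}$ and $F\cup\{f,a'\}$. By (6),
$$h(\Delta)=h(\Delta')+t\,h(\Delta_+)+t\,h(\Delta_-).$$
Here $\Delta_\pm$ consists of the images in $W/L$ of the bases containing $\pm\{a,a'\}$, with these two vectors omitted.

If nonempty, $\Delta_+$ is a triangulation of $A/L$. It is regular: subtract from $c$ a linear functional agreeing with it at $a,a'$, and give each vector of $A/L$ the least cost of its preimages. The same holds for $\Delta_-$. Theorem 1 completes the proof.

**4. Sums of systems and their properties.** In this section $T$ is a copy of $S_r$, $r\le2$, spanning a space $L$. Thus $T$ is empty, or $T=\{\pm e_1\}$, or $T=\{\pm e_1,\pm e_2,\pm e_3\}$ with $e_1+e_2+e_3=0$. Distances in $L$ are measured by the norm of $T$, and lengths and areas by its lattice. Polygons may degenerate to segments or points.

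THEOREM 4. *Let $A\supset T$ be a system, $r\ge1$, and $x\in\Lambda\cap\operatorname{cone}A$. There are an integer $\mu$ and a lattice polygon $H\subset L$, with sides parallel to vectors of $T$, such that*
$$\|x+u\|=\mu+\operatorname{dist}(u,H)\qquad\text{for all } u\in L.$$

Proof. Let $Y$ be the set of functionals which are at most 1 on $A$, and let $X$ be the corresponding set for $T$. For $r=2$ the set $X$ is a hexagon, which the lines $\eta(e_i)=0$ cut into six primitive lattice triangles. For $r=1$ read two unit segments instead. Each vertex of $X$ is the restriction of a coordinate functional of a basis of $A$, so restriction maps $Y$ onto $X$. Put
$$\varphi(\eta)=\max\{y(x):\ y\in Y,\ y|_L=\eta\}.$$
This function is finite and concave on $X$.

The part of $Y$ over one triangle has integral vertices, by unimodularity. These lie over the vertices of the triangle. Its recession directions vanish on $L$ and are nonpositive at $x$. Hence $\varphi$ is affine on each triangle and takes integer values at its vertices.

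Put $\mu=\varphi(0)$. Then $\mu-\varphi$ is convex, and is linear on each triangle. It is therefore the restriction to $X$ of the support function of a polygon $H$ of the required kind. By duality,
$$\|x+u\|=\max_{\eta\in X}\big(\varphi(\eta)+\eta(u)\big)=\mu+\operatorname{dist}(u,H).\qquad\text{Q.e.d.}$$

Let two systems $A_1,A_2$, of dimensions $d_1,d_2$, both contain $T$, and let their spans intersect in $L$. We call $A_1\cup A_2$ their *sum along $T$*. Its polynomial is defined by (4), using the sum of the two lattices.

THEOREM 5. *Suppose that at least one of $A_1,A_2$ is symmetric. Then*
$$h_{A_1\cup A_2}=\sum_F\alpha_F\,h_{A_1/F},$$
*where $F$ runs over the subspaces spanned by subsets of $T$. The $\alpha_F$ are polynomials with nonnegative coefficients which depend only on $A_2$, $T$ and $F$.*

Proof. For $r=0$ we have $h_{A_1\cup A_2}=h_{A_2}h_{A_1}$. We next take $r=2$ and proceed in steps.

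Step 1. For a polygon $H$ as in theorem 4, let $s_i(H)$ be the mean length of its two sides parallel to $e_i$, a missing side having length 0. Up to translation, $H-H=\sum 2s_i[0,e_i]$. So the image of $H$ in $L/\mathbb Re_i$ has length $w_i(H)=\sum_{j\ne i}s_j(H)$.

For $k\ge1$ there are $2\sum s_i+6k$ lattice points at distance $k$ from $H$. With $\kappa=(1+t)/(1-t)$, Pick's formula gives
$$J(H):=\sum_{u\in\Lambda\cap L}t^{\operatorname{dist}(u,H)}=\operatorname{area}H+\kappa\sum_is_i(H)+1+\frac{6t}{(1-t)^2}.$$
Applying the linearity of mixed area to $H'-H'$, we obtain
$$\tfrac12\big(J(H+H')+J(H-H')\big)=J(H)+\sum_is_i(H')\big(w_i(H)+\kappa\big)+\operatorname{area}H'. \tag{8}$$

Step 2. Choose a lattice point in each class modulo $L$ of lattice points of $\operatorname{cone}A_1$, and let $(\mu,H)$ run over the data which theorem 4 assigns to them. Then
$$g_{A_1}=\sum t^\mu J(H),\qquad g_{A_1/e_i}=\sum t^\mu\big(w_i(H)+\kappa\big),\qquad g_{A_1/L}=\sum t^\mu .$$
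Define $(\mu',H')$ in the same way for $A_2$. In the sum along $T$ we have
$$\|x+x'+u\|=\min_{v\in L}\big(\|x+v\|_{A_1}+\|x'+u-v\|_{A_2}\big)=\mu+\mu'+\operatorname{dist}(u,H+H').$$
Hence $g_{A_1\cup A_2}=\sum\sum t^{\mu+\mu'}J(H+H')$. By the symmetry of one of the systems, we may replace $H+H'$ by $H-H'$ in this sum. Now (8) gives the required formula, with
$$\alpha_0=h_{A_2/L},\quad \alpha_{\mathbb Re_i}=(1-t)^{d_2-1}\sum t^{\mu'}s_i(H'),\quad \alpha_L=(1-t)^{d_2}\sum t^{\mu'}\operatorname{area}H'.$$
Theorem 1 shows that $\alpha_0\succeq0$.

Step 3. Consider $\alpha_L$. Take $u\in L$ parallel to no $e_i$, and apply corollary 1 to $A_2$ and $u$. For $x\in C_B$, the points $x$ and $x+\epsilon u$ both minimize the norm on $x+L$ if and only if $y_B(u)=0$. Necessity is clear. For sufficiency, note that the values $y_B(e_i)\in\{0,\pm1\}$ have sum zero, so one of them vanishes. Thus $y_B(u)=0$ forces $y_B|_L=0$, and both points are minimizers.

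The lattice points with this property therefore fill a union of sets $C_B\cap\Lambda$, and the same is true for $-u$. The two directions together count each interior lattice point of $H'$ twice. They count each boundary lattice point once, except for two vertices, which are not counted. By Pick's formula the total is $2\operatorname{area}H'$; for degenerate $H'$ it is zero. So (7) gives $\alpha_L\succeq0$.

Step 4. Consider $\alpha_{\mathbb Re_2}$; the other two indices are treated alike. Let $\pi$ be the quotient map by $e_1$, and let $\ell$ be a functional with $\ell(e_1)\ne0$. For $z\in\operatorname{cone}(A_2/e_1)$, let $\zeta(z)$ minimize $\ell$ among the points of least norm on $\pi^{-1}(z)$.

Give each vector of $A_2/e_1$ the cost $1+\epsilon\ell(a)$, where $a$ is its preimage in $A_2$ with least $\ell$, and perturb slightly. We get a triangulation by tight bases. On each of its cones $\zeta$ is linear, since it is obtained by lifting the basic solution. Apply corollary 1 with the direction $\pi e_2$. The derivatives of $\|\cdot\|$ and of $\zeta$ in this direction are then constant on each $C_B$. So the lattice points at which they equal $0$ and $e_2$, respectively, fill a union of sets $C_B\cap\pi\Lambda$.

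Over the image of a polygon $x'+H'$, the map $\zeta$ follows one of its two boundary arcs. This arc consists of one side parallel to $e_2$ and one parallel to $e_3$. The points just described correspond to the unit segments of the first side, and each has norm $\mu'$. Replacing $\ell$ by $-\ell$ gives the opposite side. Thus (7) gives $\alpha_{\mathbb Re_2}\succeq0$.

Finally let $r=1$. Then $J(H)=\operatorname{length}H+\kappa$, so $J(H+H')=J(H)+\operatorname{length}H'$. Step 2 gives $\alpha_0=h_{A_2/L}$ and $\alpha_L=(1-t)^{d_2}\sum t^{\mu'}\operatorname{length}H'$. Step 3, with the single direction $u=e_1$, shows that $\alpha_L\succeq0$. Q.e.d.

COROLLARY 2. *Let $A_2$ be symmetric and $d_1-r\ge m+n$. Suppose that, for all $F$ as above,*
$$h_{A_1/F}\preceq E^{m,n}_{d_1-\dim F},\qquad h_{A_2/F}\preceq E_{d_2-\dim F}.$$
*Then $h_{A_1\cup A_2}\preceq E^{m,n}_{d_1+d_2-r}$.*

Proof. Replace $A_1$ by $S^{m,n}_{d_1}$, taking for $T$ the routes among $r+1$ depots. A quotient by $F$ merely identifies depots. By theorems 2 and 5, no coefficient of the polynomial of the sum decreases. Next replace $A_2$ by $S_{d_2}$, using theorem 5 with the two systems interchanged. The result consists of two networks with $r+1$ common depots, and lies in $S^{m,n}_{d_1+d_2-r}$. Apply (5). Q.e.d.

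**5. Cographic systems.** Graphs may have loops and multiple edges. Orient a graph $G$ arbitrarily. Each edge defines a functional on the space of circulations, and this functional is zero exactly for bridges. The nonzero functionals and their negatives form the *cographic system* $A(G)$. Its dimension is the cycle rank of $G$. We write $h_G$ for its polynomial.

If $f$ is not a loop, then $A(G)\setminus\{\pm f\}\subset A(G/f)\subset A(G)$. If $L$ is spanned by the edges at a vertex $v$, then $A(G-v)=A(G)/L$.

PROCEDURE 1. Let a bridge $f$ of a connected graph join two vertices of degree 3, and let one side of $f$ contain no bridge. Exchange one of the other half-edges at one end of $f$ with one at the other end.

The new graph $G'$ satisfies $G'/f=G/f$, so $A(G)\subset A(G')$. A cycle through the end of $f$ on the bridgeless side now passes through $f$. Thus $G'$ has fewer bridges.

Put
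$$\rho=\sqrt{1+10t+t^2},\qquad \sigma_\pm=\tfrac12(1+t\pm\rho),\qquad \Phi_{k,\gamma}=\sigma_+^k\rho^{\gamma-1}+\sigma_-^k(-\rho)^{\gamma-1}.$$
Since $\sigma_++\sigma_-=1+t$ and $\sigma_+\sigma_-=-2t$, we have
$$\Phi_{k,\gamma}=\Phi_{k+1,\gamma-1}+2t\,\Phi_{k-1,\gamma-1}, \tag{9}$$
$$\Phi_{k,\gamma}=(1+t)\Phi_{k-1,\gamma}+2t\,\Phi_{k-2,\gamma}. \tag{10}$$
The pair $(\Phi_{0,\gamma},\Phi_{1,\gamma})$ equals $(0,\rho^\gamma)$ for even $\gamma$, and $(2\rho^{\gamma-1},(1+t)\rho^{\gamma-1})$ for odd $\gamma$. By (10), all $\Phi_{k,\gamma}$ with $k,\gamma\ge0$ are polynomials with nonnegative coefficients.

THEOREM 6. *Let $o$ be a vertex of $G$ of degree $k\ge1$, without loops, and let all other vertices have degree at most 3. If $G-o$ is connected and has cycle rank $\gamma$, then $h_G\preceq\Phi_{k,\gamma}$.*

Proof. We use induction on the number of vertices, and then on the number of bridges. If $G-o$ has one vertex, then $(k,\gamma)$ is $(1,0)$, $(2,0)$, $(3,0)$ or $(1,1)$. Both sides equal $1$, $1+t$, $1+4t+t^2$ or $1+t$, respectively. Let $G-o$ have at least two vertices.

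Suppose some bridge of $G$ lies in $G-o$. Choose one for which the side not containing $o$ is smallest. If it has an end of degree at most 2, contract it; otherwise apply procedure 1. The numbers $k,\gamma$ are unchanged and the system does not shrink, so induction applies. We may therefore assume that no such bridge exists.

There is a neighbour $v$ of $o$ with $G-o-v$ connected. To see this, choose a neighbour $v$ and a component $K$ of $G-o-v$ with $K$ as large as possible. Any other component is joined to $v$ by a single edge. That edge is not a bridge of $G$, so the component contains a neighbour $v'$ of $o$. But $K\cup\{v\}$ is connected in $G-o-v'$, contrary to the choice of $K$.

Let $f$ join $o$ to $v$. There is no loop at $v$. If $v$ has degree 2, then $G/f$ has the same system and the same $k,\gamma$, and induction applies. If $v$ has degree 3, there are two cases.

1° Two edges at $v$ lead to $G-o-v$. Then $G/f$ has parameters $(k+1,\gamma-1)$, and $G-v$ has parameters $(k-1,\gamma-1)$.

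2° Two edges at $v$ lead to $o$. Then $G/f$ consists of a graph with parameters $(k-1,\gamma)$ and a loop at $o$, which contributes the factor $1+t$. The graph $G-v$ has parameters $(k-2,\gamma)$.

If $o$ is isolated in $G-v$, then the functional $f$ is zero or agrees up to sign with the other edge at $o$. So $h_G=h_{G/f}$, which is bounded by the first term of (9) or (10).

Otherwise $G-v$ is connected. The three edges at $v$ are then nonzero and, suitably oriented, have sum zero. Theorem 3 and (5) give
$$h_G\preceq h_{G/f}+2t\,h_{G-v}. \tag{11}$$
Induction and (9) or (10) complete the proof.

COROLLARY 3. *A cographic system $A$ of dimension $d\ge2$ lies in $A(G)$ for some connected bridgeless cubic graph $G$ with $2d-2$ vertices, and*
$$h_A\preceq\Phi_{3,d-2}=\begin{cases}E_2\,\rho^{d-2}&\text{for even } d,\\ E_3\,\rho^{d-3}&\text{for odd } d.\end{cases} \tag{12}$$
*If $d=6$, there is also a symmetric system $A'$ of dimension 4 such that*
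$$h_A\preceq(1,22,151,324,151,22,1)+2t\,h_{A'}, \tag{13}$$
*where a polynomial is written as the list of its coefficients.*

Proof. Represent $A$ by a connected graph. Split vertices of degree above 3 by inserting new edges. Then contract edges at vertices of degree below 3, and remove the bridges by procedure 1. These operations keep the dimension and do not shrink the system. The resulting graph has no loops or cut vertices, so theorem 6 applies with $k=3$ and $\gamma=d-2$.

For $d=6$ use (11). Its first term is bounded in case 1° by $\Phi_{4,3}$, which is the list in (13). In case 2° it is bounded by the smaller polynomial $(1+t)\Phi_{2,4}=(1,22,143,244,143,22,1)$. Q.e.d.

**6. An example.** Let $G=K_{3,3}$, so that $d=4$. Formula (12) gives $h_G\preceq(1,14,42,14,1)$, while $E_4=(1,16,36,16,1)$. We improve the middle coefficient.

The circulations are the $3\times3$ matrices $(x_{ij})$ with zero row and column sums. The system consists of the 18 functionals $\pm x_{ij}$. Every lattice point of norm 2 is the sum of one of the 171 unordered pairs of these, repetition being allowed. Nine pairs have sum zero. Another 36 pairs, taken with equal signs from one row or column, have their sum in the system.

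The 36 differences $x_{ij}-x_{kl}$ with $i\ne k$, $j\ne l$ take at most 12 values, because of the identities
$$x_{11}-x_{22}=x_{32}-x_{13}=x_{23}-x_{31}$$
and those obtained by permuting rows and columns. So there are at most $171-9-36-36+12=102$ points of norm 2. By (4), the coefficient of $t^2$ in $h_G$ is at most $102-4\cdot18+6=36$. Hence
$$h_{K_{3,3}}\preceq E_4. \tag{14}$$

**7. Number of optimal bases.** We use Seymour's theorem in the following form.

THEOREM 7 ([13]). *For a symmetric system $A$ of dimension $d$, one of the following holds up to linear isomorphism:*

1° *$A\subset S_d$;*

2° *$A$ is cographic;*

3° *$A$ represents the matroid $R_{10}$, which has rank 5 and only circuits of even size;*

4° *$A\subset W_1\cup W_2$ for proper subspaces $W_1,W_2$ spanned by vectors of $A$, and $W_1\cap W_2$ is spanned by a copy $T$ of $S_r$, $r\le2$, such that $A\cup T$ is a system.*

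In matroid terms, a regular matroid is graphic, cographic, $R_{10}$, or a 1-, 2- or 3-sum of regular matroids. The translation uses two standard facts (see [12]). A unimodular representation is unique up to linear isomorphism and signs. A 2- or 3-sum remains regular when its common element or triangle is retained. The subspaces in 4° are proper because the matroid of the pairs $\pm a$ is simple.

THEOREM 8. *For every symmetric system of dimension $d$ we have $h_A\preceq E_d$.*

Proof. We use induction on $d$ and the cases of theorem 7. Case 1°, which includes $d\le1$, follows from (5) and theorem 2. In case 4° apply corollary 2 to the systems $(A\cup T)\cap W_i$.

In case 3° every vector of $A$ has odd coordinate sum in a fixed basis. So $\|x\|$ and $\|x+a\|$ have different parity for $x\in\Lambda$, $a\in A$. For $T=\{\pm a\}$, every segment $H$ in theorem 4 is therefore a point. Hence
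$$h_A=(1+t)h_{A/a}\preceq(1+t)E_4\preceq E_5.$$
(For bipartite graphs this identity appears in [11].)

Consider case 2°. We first show that
$$\rho^2E_d\preceq E_{d+2}\qquad\text{for } d\ge3. \tag{15}$$
The extreme coefficients equal 1 on both sides. For $0\le p\le d$, use $\binom{d+2}{p+1}=\binom d{p-1}+2\binom dp+\binom d{p+1}$. The coefficient of $t^{p+1}$ in $E_{d+2}-\rho^2E_d$ is then
$$\frac{2\binom dp^2}{(p+1)(d-p+1)}\,\big(2d^2-6p(d-p)-d-3\big).$$
For $d\ge4$ the last factor is at least $d^2/2-d-3>0$. For $d=3$ it is nonnegative, since $p(3-p)\le2$. This proves (15).

For odd $d$ the theorem follows from (12) and (15). For $d=2$ it is (12). For $d=4$ the graph of corollary 3 has six vertices. It is either planar, which leads to case 1°, or equal to $K_{3,3}$, and then (14) applies. For $d=6$, induction and (13) give
$$h_A\preceq(1,24,183,396,183,24,1)\preceq(1,36,225,400,225,36,1)=E_6.$$
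Finally, listing coefficients up to the middle one,
$$E_2\rho^6=(1,34,424,2302,4846,\dots)\preceq(1,64,784,3136,4900,\dots)=E_8.$$
With (12) and (15), this settles all even $d\ge8$. Q.e.d.

We now restore the sources and sinks. Let $A_0$ be a symmetric system spanning a space $U$. Let $D\subset U$ be a finite set containing 0, such that all differences of distinct points of $D$ lie in $A_0$. Let $p_1,\dots,p_m,p'_1,\dots,p'_n$ be independent modulo $U$. If
$$A=A_0\cup\{p_i-u,\ u-p'_j,\ p_i-p'_j:\ u\in D,\ i\le m,\ j\le n\}$$
is a system, we say that it is *of type* $(m,n)$, with *core* $A_0$. Quotients by vectors of the core preserve the type.

The set $D$ is affinely independent. Indeed, suppose $u\in D\setminus D'$ lies in the affine hull of an affinely independent set $D'\subset D$. Its affine coordinates are integers, so one of them, say that at $u_1$, is negative. Take $u_0\in D'\setminus\{u_1\}$. Then $u-u_1$ has a coordinate at most $-2$ with respect to the vectors $u'-u_0$, $u'\in D'\setminus\{u_0\}$, which is impossible.

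Thus the displayed vectors outside $A_0$, together with the differences of points of $D$, are the routes of a network with $|D|$ depots.

THEOREM 9. *For every system of type $(m,n)$ and dimension $d$ we have $h_A\preceq E_d^{m,n}$.*

Proof. By theorem 8 we may assume $m+n\ge1$. We use induction on $d$.

If $|D|\le3$, then $A$ is the sum of the system of routes and of $A_0$, along the routes between depots. Theorems 2 and 8 and corollary 2 give the result.

Let $|D|\ge4$, and apply theorem 7 to $A\cup-A$. Four depots and one source or sink give a copy of the matroid of $K_5$. This matroid is not cographic and contains triangles, so cases 2° and 3° are excluded.

In case 1° the core is also graphic, so we may assume $A_0\subset S_{d-m-n}$. The nonzero points of $D$ are arcs, any two of which have a common head or a common tail. Hence all have a common head or all have a common tail. Changing the sign of the embedding if necessary, we may write them as $\varepsilon_i-\varepsilon_0$. Then $A$ embeds in $S_d^{m,n}$, and (5) applies.

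Consider case 4°, and put $L=W_1\cap W_2$. The depots and any one source or sink form a complete graph, each edge of which lies in $W_1$ or $W_2$. A graph or its complement is connected, so one of the two subspaces contains all these edges. Since $D$ spans at least three dimensions, it is not contained in $L$. So the same subspace, say $W_1$, serves for all sources and sinks. It contains all routes.

The coordinates along the $p_i$ and $p'_j$ take the values $0,\pm1$ on $T$, and their common kernel is $U$. When $r=2$, each of them vanishes on some $e_i$. Hence in all cases $L\cap U$ is spanned by $T'=T\cap U$, which is a copy of some $S_{r'}$. Put
$$A_1=(A\cap W_1)\cup T',\qquad A_2=(A_0\cap W_2)\cup T'.$$
Their spans meet in $L\cap U$, so $A\cup T'$ is their sum along $T'$. The system $A_2$ is symmetric. The system $A_1$ is of type $(m,n)$, has dimension less than $d$, and contains $T'$ in its core. Induction, theorem 8 and corollary 2 complete the proof.

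THEOREM 10. *Let the matrix of problem* (1) *be unimodular of rank $d$, let $c$ be nondegenerate, and let $b$ be generic. Then*
$$N_i\le\binom{d-m}{i}\binom{d-n}{i}\quad\text{for all } i,\qquad \sum_iN_i\le\binom{2d-m-n}{d-m}.$$
*Equality holds throughout if there are no side columns and $c$ is sufficiently close to the unit costs.*

Proof. We may assume that optimal bases exist. Discard zero columns, and among equal columns keep a cheapest one. No optimal basis is lost. By (6) and theorem 1, $\sum N_it^i\preceq h_A$. Adjoin the negatives of the side columns, which by (5) can only increase $h_A$.

If $q\ge1$, take one depot as the origin. The system is then of type $(m,n)$, with core formed by the side columns and the routes between depots. Theorem 9 applies.

If $q=0$, the system is the direct sum of $S^{m,n}_{m+n-1}$ and a symmetric system of dimension $k=d-m-n+1$. By theorems 2 and 8 and Vandermonde's identity,
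$$N_i\le\sum_j\binom{n-1}{j}\binom{m-1}{j}\binom{k}{i-j}^2\le\binom{n-1+k}{i}\binom{m-1+k}{i}.$$

The bound on $\sum N_i$ follows from the same identity. In the case of equality stated, all optimal bases are tight, and theorems 1 and 2 apply. Q.e.d.

REMARK. In the ordinary transportation problem every basis is tight. Equality then holds for every nondegenerate $c$, and the total is the number $\binom{m+n-2}{m-1}$ of [7].

**8. The dual and the primal polyhedron.** For degenerate costs, many optimal bases may give the same dual solution, and theorem 10 does not bound their number. The bounds on faces need no assumption on the costs.

COROLLARY 4. *Let the matrix of problem* (1) *be unimodular of rank $d$. For every real $c$, the dual polyhedron, taken modulo its lineality space, has at most*
$$\sum_i\binom{d-m}{i}\binom{d-n}{i}\binom{d-i}{j}$$
*faces of dimension $j$. One problem attains these bounds for all $j$.*

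Proof. Assume the polyhedron is nonempty. Increase the costs by small general amounts. The normal fan is then refined by a regular triangulation $\Delta$, and the number of its cones of dimension $d-j$ does not decrease. By (6), $\Delta$ has $\sum_iN_i\binom{d-i}{j}$ faces with $d-j$ elements. Apply theorem 10. Q.e.d.

The next statement applies equally to primal and dual problems.

COROLLARY 5. *A pointed polyhedron of dimension $d$, defined by a totally unimodular matrix and any real right-hand side, has at most $\binom dj\binom{2d-j}{d}$ faces of dimension $j$. For every $d$, one such polytope attains all these bounds. A network flow polytope of dimension $d\ge2$, with arbitrary supplies and capacities, has at most $\frac12(2\sqrt3)^d$ vertices.*

Proof. Restricting the constraints to the affine hull amounts to taking a quotient, so their normals form a system of dimension $d$. Apply corollary 4 with $m=n=0$, and use
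$$\sum_i\binom di^2\binom{d-i}{j}=\binom dj\sum_i\binom di\binom{d-j}{i}=\binom dj\binom{2d-j}{d}.$$
Equality holds for the dual polytope of $S_d$ with nondegenerate costs close to 1.

For a flow polytope the normals lie in a cographic system of dimension $d$. The perturbation used in corollary 4, together with theorem 1 and (12), bounds the number of vertices by $\Phi_{3,d-2}(1)$. This is $6\cdot12^{(d-2)/2}$ for even $d$ and $20\cdot12^{(d-3)/2}$ for odd $d$. Both are at most $\frac12\,12^{d/2}$. Q.e.d.
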